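\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{rem}[defn]{Remark}

\title[Binomial Optimizers Beyond Pairwise Costs]{Binomial Optimizers in Multi-Marginal Martingale Optimal Transport Beyond Pairwise Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The convex duality of \cite{S} expresses martingale optimal transport through iterated convex biconjugates, that is, through a minimization over binomial trees. We ask for which path-dependent costs the optimal martingale is itself a binomial tree. We prove this property, for any number of marginals, for a class of costs in which three dates interact. We determine all polynomial costs on $\R^n$ which have it. Finally, from three marginals on, we show that it fails with arbitrarily many branches for an open and dense set of smooth costs.
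\end{abstract}

\maketitle

\section{Introduction}
Let $\mu_1,\dots,\mu_n$ be compactly supported probability measures on $\R$ which increase in convex order. Write $\mathcal M(\mu_1,\dots,\mu_n)$ for the set of laws under which the canonical process $S$ on $\R^n$ is a martingale with $S_t\sim\mu_t$. For a continuous cost $c$, the \emph{martingale optimal transport (MOT)} problem is
\begin{equation}\label{mot}
\min_{\Q\in\mathcal M(\mu_1,\dots,\mu_n)}\E_\Q[c(S_1,\dots,S_n)],
\end{equation}
and we call its solutions \emph{optimizers}.

Sester \cite{S}, extending \cite[Proposition 4.4]{BHP}, computes the value of \eqref{mot} by a backward recursion of convex biconjugates. On the line, a biconjugate is a minimum over two-point laws, so the recursion only involves binomial trees. An optimizer need not be such a tree, because several trees may tie and the marginals may force a mixture of them.

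In this paper we study when this cannot happen, without assuming that the cost is a sum of functions of two dates.

\subsection{The convex duality and binomial trees}
Let $K$ be a compact interval whose interior contains the supports of the marginals. Let $f^{**}$ be the largest convex minorant of $f\in C(K)$. For $u=(u_2,\dots,u_n)\in C(K)^{n-1}$ put
\[
c_n(x)=c(x)-\sum_{t=2}^nu_t(x_t),\qquad c_t(x_1,\dots,x_t)=\big(c_{t+1}(x_1,\dots,x_t,\cdot)\big)^{**}(x_t).
\]

\begin{prop}[\cite{S}, Proposition 2.1]\label{dual}
The value of \eqref{mot} is the supremum over $u$ of\footnote{In \cite{S} the $u_t$ are integrable and biconjugates are taken on $\R$. The same proof gives the present form: apply \cite[Theorem 1.1]{BHP}, which holds with continuous static positions, to a bounded continuous extension of $c|_{K^n}$.}
\[
J(u)=\int c_1\,d\mu_1+\sum_{t=2}^n\int u_t\,d\mu_t .
\]
\end{prop}

\begin{defn}[Binomial laws and costs]
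A martingale law is \emph{binomial} if, for every $t\ge2$, the law of $S_t$ given $S_1,\dots,S_{t-1}$ is a.s.\ concentrated on at most two points. A cost is \emph{binomial on} an open interval $I$ if every optimizer is binomial whenever the marginals are absolutely continuous with compact support in $I$.
\end{defn}

For $n=2$, the martingale Spence--Mirrlees condition $c_{xyy}\neq0$ is sufficient. This is the martingale Brenier theorem of Beiglb\"ock and Juillet \cite{BJ} and Henry-Labord\`ere and Touzi \cite{HT}, see also \cite{BHT}. Optimizers with three branches appear in \cite{BJ,HK}. For $n\ge3$, binomial optimizers are known for sums of Spence--Mirrlees functions of the forms $\sum f_t(x_{t-1},x_t)$ (\cite{HT}) and $\sum f_t(x_1,x_t)$ (Nutz, Stebegg and Tan \cite{NST}). Pass and Hiew \cite{PH} treat three marginals with all pairs of dates interacting, under further assumptions on the cost and the marginals. We know of no earlier binomial cost which cannot be reduced to pair interactions, and of no necessary conditions for general costs.

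\section{Main results}
We call a smooth cost \emph{trivial} if it is a semi-static payoff
\[
\sum_{t=1}^n\phi_t(x_t)+\sum_{t=1}^{n-1}\Delta_t(x_1,\dots,x_t)(x_{t+1}-x_t)
\]
with smooth $\phi_t,\Delta_t$. We write $c\sim\tilde c$ if $c-\tilde c$ is trivial, in which case $c$ and $\tilde c$ have the same optimizers. The \emph{slope function at $x$} of a smooth function $g$ is $s(y)=(g(y)-g(x))/(y-x)$, with $s(x)=g'(x)$.

Our first result allows three consecutive dates to interact.

\begin{prop}\label{three}
Let $I$ be an open interval and
\[
c(x)=\sum_{t=2}^nf_t(x_{t-1},x_t)+\sum_{t=2}^{n-1}\chi_t(x_{t-1},x_t,x_{t+1}),
\]
where $f_t(x,y)$ and $\chi_t(x,y,z)$ are smooth on $I^2$ and $I^3$. Assume that $\chi_t(y,y,z)=0$, that $\partial_x\chi_t=(y-x)\rho_t$ with $\rho_t$ smooth and concave in $z$, and that
\[
\partial_x\partial_y^2f_t\le-1,\qquad \max\{\partial_y\rho_t,\ \partial_z\rho_t,\ \partial_y\partial_z^2\chi_t\}\le\tfrac18 .
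\]
Then $c$ is binomial on $I$.
\end{prop}

For polynomials on the whole line, we determine the binomial costs completely.

\begin{prop}\label{poly}
Let $n\geq2$. A polynomial $c$ on $\R^n$ is binomial on $\R$ if and only if it has a representation with the following two properties.
\begin{itemize}
\item[(i)] We have $c\sim\sum_{t=2}^nf_t(x_{r(t)},x_t)$ with polynomials $f_t$, where $r(2)=1$ and $r(t+1)\in\{r(t),t\}$.
\item[(ii)] For each value $r$ of $r(\cdot)$ and all but finitely many $x\in\R$, there is $\sigma\in\{-1,1\}$ such that $\sigma\partial_xf_{r+1}(x,\cdot)$ has a strictly increasing slope function at $x$, and $\sigma\partial_xf_t(x,\cdot)$ is strictly convex for every $t>r+1$ with $r(t)=r$.
\end{itemize}
If $c$ has no representation (i), there are absolutely continuous marginals for which no optimizer is binomial.
\end{prop}

We call a cost as in (i) a \emph{cliquet}, and the values of $r(\cdot)$ its \emph{reset dates}. The last result describes the typical smooth cost.

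\begin{prop}\label{generic}
Let $n\ge3$, let $c$ be smooth, and put $\bar c(x,y,z)=c(x,y,z,\dots,z)$. Assume that $\bar c_{xzz}\,\bar c_{yzz}\ne0$ at one point $(\xi,\xi,\xi)$. Then for every $k\ge3$ there are marginals with smooth densities, supported arbitrarily close to $\xi$, for which the optimizer is unique and $S_2$ takes exactly $k$ values given $S_1$.
\end{prop}

The proofs are given in Section~\ref{proofs}.

\begin{rem}\label{remark}~
\begin{itemize}
\item[(a)] Proposition~\ref{three} applies on $(0,1)$ to
\[
-\frac12\sum_{t=2}^n x_{t-1}(x_t-x_{t-1})^2+\frac1{32}\sum_{t=2}^{n-1}(x_t-x_{t-1})^2(x_{t+1}-x_t)^2,
\]
a weighted variance swap combined with a payoff on volatility clustering. On $\R$ it applies with $\chi_t=\frac1{16}\big(\phi(y)-\phi(x)-\phi'(x)(y-x)\big)\phi(z)$, where $\phi(z)=\sqrt{1+z^2}$. In both cases $\partial_{n-2}\partial_{n-1}\partial_n^2c\not\equiv0$, so $c$ is not equivalent to a sum of pair interactions. Hence Proposition~\ref{poly} extends neither to bounded intervals nor to real-analytic costs. We do not have a classification in those settings.
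\item[(b)] The factor $y-x$ in Proposition~\ref{three} is necessary. By Lemma~\ref{diag}, a real-analytic binomial cost $c(x,y,z)$ with $c_{yzz}\not\equiv0$ satisfies $c_{xzz}(x,x,z)\equiv0$.
\item[(c)] Already for $n=2$, condition (ii) is weaker than the Spence--Mirrlees condition. It holds if $c_x=(y-x)(y-x-1)^3$, although $c_{xyy}$ changes sign.
\item[(d)] The sufficiency proofs only need atomless marginals at the dates $1,\dots,n-1$ in Proposition~\ref{three}, and at the reset dates in Proposition~\ref{poly}. They also give uniqueness, by the mixing argument of \cite{BJ}. Indeed, the average of two optimizers is binomial, and a law on two given points is determined by its mean. So the two optimizers agree, by induction on $t$.
\end{itemize}
\end{rem}

\subsection{Discussion and relation to numerics}
Without the martingale constraint, the open condition $\partial_s\partial_tc<0$, $s\ne t$, yields a monotone optimizer for any number of marginals on the line (\cite{C}). Proposition~\ref{generic} rules out a martingale analogue: for $n\ge3$, the binomial costs are nowhere dense among smooth costs. It applies in particular to every smooth Asian payoff $\varphi(\sum w_tx_t)$ with positive weights and $\varphi'''\not\equiv0$.

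In \cite{S} the functional $J$ is maximized by a gradient method, so its differentiability is of interest. By dynamic programming,
\begin{equation}\label{danskin}
J(u)=\min_\Q\E_\Q\Big[c(S)-\sum_{t=2}^nu_t(S_t)\Big]+\sum_{t=2}^n\int u_t\,d\mu_t,
\end{equation}
where $\Q$ ranges over the martingale laws on $K^n$ with $S_1\sim\mu_1$. Every minimizer is an optimizer for its own marginals. If (i) and (ii) hold with $r\equiv1$ and $\mu_1$ is atomless, the minimizer is therefore unique as in Remark~\ref{remark}(d), and $J$ is G\^ateaux differentiable everywhere by Danskin's theorem.

In contrast, the proof of Proposition~\ref{generic} for $n=3$ produces a dual maximizer, with biconjugates taken over finite unions of intervals carrying the marginals. At this maximizer every martingale reweighting of the $k$ branches solves \eqref{danskin}. Thus $J$ has a kink there, although the densities are smooth and the optimizer is unique.

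\section{Proofs}\label{proofs}

\subsection{Binomial optimizers}
For $T=(y_1,y_2,y_3)$ with $y_1<y_2<y_3$, let $g[T]$ be the second divided difference of $g$. If $g(y)=g_0+(y-x)s(y)$, then
\begin{equation}\label{leibniz}
g[T]=\frac{x-y_1}{y_3-y_1}\cdot\frac{s(y_2)-s(y_1)}{y_2-y_1}+\frac{y_3-x}{y_3-y_1}\cdot\frac{s(y_3)-s(y_2)}{y_3-y_2}.
\end{equation}
If an affine minorant touches $g$ at $y_1$ and $y_3$, and an affine minorant touches $\tilde g$ at $y_2$, then
\begin{equation}\label{touch}
(\tilde g-g)[T]\ge0 .
\end{equation}

Fix an optimizer $\Q$ and a maximizing sequence $(u^j)$ in Proposition~\ref{dual}, with associated functions $c^j_t$. For a history $p=(p_1,\dots,p_{t-1})$, let $L^j_p$ be the right tangent of $c^j_t(p,\cdot)^{**}$ at $p_{t-1}$. The gaps $G^j_t(p,y)=c^j_t(p,y)-L^j_p(y)$ are nonnegative. By the martingale property,
\[
\sum_{t=2}^n\E_\Q[G_t^j]=\sum_{t=2}^n\E_\Q[c^j_t-c^j_{t-1}]=\E_\Q[c]-J(u^j)\longrightarrow0 .
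\]
We pass to a subsequence along which all gaps tend to zero a.s. Removing null sets gives sets $H_t$ of full measure for $(S_1,\dots,S_t)$ with the following properties. The gaps tend to zero on them. Each element of $H_t$ extends an element of $H_{t-1}$. For $p\in H_{t-1}$, the conditional law of $S_t$ has mean $p_{t-1}$ and is carried by $\Sigma(p)=\{y:(p,y)\in H_t\}$. As in \eqref{touch}, we obtain
\begin{equation}\label{limtouch}
\liminf_j\big(c^j_t(p',\cdot)-c^j_t(p,\cdot)\big)[T]\ge0\qquad\text{if }y_1,y_3\in\Sigma(p),\ y_2\in\Sigma(p').
\end{equation}

Call $C\subset H_{t-1}$ \emph{ordered by date $r$} if
\[
\Sigma(p')\cap(y_1,y_3)=\emptyset
\]
whenever $p,p'\in C$, $p_r<p'_r$, $y_1,y_3\in\Sigma(p)$ and $p_{t-1},p'_{t-1}\in(y_1,y_3)$. We say \emph{reversely ordered} if this holds with $p_r>p'_r$ instead. These are local forms of the no-crossing conditions of \cite{BJ,NST}, and the next lemma adapts the countability argument of \cite{BJ}.

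\begin{lem}\label{count}
Let $r<t$ and let $\mu_r$ be atomless. Suppose that, up to a null set, $H_{t-1}$ is a countable union of sets which are ordered or reversely ordered by date $r$. Then $S_t$ takes at most two values given the past.
\end{lem}
\begin{proof}
Suppose that the conditional law at $p$ is not carried by two points. Choose $y_1<y_2<y_3$ in $\Sigma(p)$ and rationals $\alpha,\beta$ with $y_1<\alpha<\beta<y_3$ and $y_2,p_{t-1}\in(\alpha,\beta)$. Two such histories which lie in the same set and have the same $(\alpha,\beta)$ must have the same coordinate $p_r$. So $p_r$ is confined to a countable set, which is $\mu_r$-null.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{three}]
Take $K\subset I$. For given $u$, put $\chi_1=0$, $w_n(x,y)=f_n(x,y)-u_n(y)$ and
\[
W_t(x,y,z)=\chi_t(x,y,z)+w_{t+1}(y,z),\qquad w_t(x,y)=f_t(x,y)-u_t(y)+W_t(x,y,\cdot)^{**}(y).
\]
Then $c_{t+1}(p,\cdot)$ and $W_t(p_{t-1},p_t,\cdot)$ differ by a constant.

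\emph{Step 1.} We show by backward induction that, for every $u$,
\begin{equation}\label{A}
\big(w_t(x',\cdot)-w_t(x,\cdot)\big)[T]\le-\tfrac14(x'-x)\qquad\text{if }y_1\le x<x'\le y_3 .
\end{equation}
This is clear for $t=n$. Assume it for $t+1$. Since $\partial_y\partial_z^2\chi_t\le\frac18$, we get
\begin{equation}\label{A2}
\big(W_t(x,y',\cdot)-W_t(x,y,\cdot)\big)[T]<0\qquad\text{if }y_1\le y<y'\le y_3 .
\end{equation}
Fix $x$. For each $y$, let $U_y$ be a random variable with mean $y$ and at most two values which attains $W_t(x,y,\cdot)^{**}(y)$. Let $y<y'$, and let $a\le b$ be the values of $U_y$. If $y'\ge b$, put $V=y'$. If $y'<b$, let $V$ have values $a,b$ and mean $y'$. In the second case $U_{y'}$ avoids $(a,b)$, by \eqref{touch} and \eqref{A2}.

In both cases $U_{y'}$ dominates $V$ in convex order, and $V$ dominates $U_y$ stochastically. The assumptions on $\rho_t$ therefore give
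\begin{equation}\label{rho}
\E\rho_t(x,y',U_{y'})\le\E\rho_t(x,y',V)\le\E\rho_t(x,y,U_y)+\tfrac14(y'-y).
\end{equation}
The function $w_t(\cdot,y)$ is a minimum of smooth, uniformly Lipschitz functions. Wherever it is differentiable, its derivative is
\[
g_x(y)=\partial_xf_t(x,y)+(y-x)\,\E\rho_t(x,y,U_y).
\]
The slope function of $\partial_xf_t(x,\cdot)$ at $x$ has derivative at most $-\frac12$. By \eqref{rho} and \eqref{leibniz}, we obtain $g_x[T]\le-\frac14$ for $x\in[y_1,y_3]$. Integration in $x$ proves \eqref{A}.

\emph{Step 2.} We show by forward induction that $H_t$, $t<n$, is a countable union of sets ordered by date $t$. Lemma~\ref{count} then finishes the proof. By \eqref{limtouch} and \eqref{A}, a set $C\subset H_t$ is ordered if, for all $T$,
\begin{equation}\label{G}
\big(\chi_t(p'_{t-1},p'_t,\cdot)-\chi_t(p_{t-1},p_t,\cdot)\big)[T]\le\tfrac1{16}(p'_t-p_t)\qquad\text{for }p,p'\in C,\ p_t<p'_t .
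\end{equation}
This holds for $C=H_1$. Given an ordered subset of $H_{t-1}$, we cover its extensions in $H_t$ by the following sets, where $\alpha<\beta$ are rational:
\begin{itemize}
\item those with $p_t=p_{t-1}$;
\item those with $\alpha<p_{t-1}<\beta<p_t$ for which $\Sigma(p_1,\dots,p_{t-1})$ has a point below $\alpha$;
\item those with $p_t<\alpha<p_{t-1}<\beta$ for which $\Sigma(p_1,\dots,p_{t-1})$ has a point above $\beta$.
\end{itemize}
On the first set $\chi_t$ vanishes. On a set of the second kind, $p_t<p'_t$ forces $p_{t-1}\le p'_{t-1}$, because the predecessors are ordered. On a set of the third kind it forces $p_{t-1}\ge p'_{t-1}$. In both cases
\[
\chi_t(p'_{t-1},p'_t,\cdot)-\chi_t(p_{t-1},p'_t,\cdot)=\int_{p_{t-1}}^{p'_{t-1}}(p'_t-x)\rho_t(x,p'_t,\cdot)\,dx
\]
is concave. Together with $\partial_y\partial_z^2\chi_t\le\frac18$, this gives \eqref{G}.
\end{proof}

\begin{proof}[Proof of sufficiency in Proposition~\ref{poly}]
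We first note that if $w,\tilde w\in C(K)$ and $d=\tilde w-w$ is convex, then $\tilde w^{**}-w^{**}$ is convex (compare the convex hull arguments of \cite{BHN}). Indeed, $\tilde w^{**}-w^{**}\ge d$, with equality where $w=w^{**}$, and $w^{**}$ is affine near every other interior point. So the continuous function $\tilde w^{**}-w^{**}$ has a local supporting line at every interior point.

Martingales can be concatenated at the reset dates. Hence an optimizer is optimal on each block between reset dates, and we may assume $r\equiv1$. Up to a constant, $c_t(p,\cdot)$ then equals $w_t(p_1,\cdot)$, where $w_{n+1}=0$ and
\[
w_t(x,y)=f_t(x,y)-u_t(y)+w_{t+1}(x,\cdot)^{**}(y).
\]
By continuity, $\sigma$ is constant on each interval between the exceptional points in (ii). For $x<x'$ in such an interval, backward induction gives
\[
\sigma\big(w_t(x',\cdot)-w_t(x,\cdot)\big)=\int_x^{x'}\sigma\partial_xf_t(\xi,\cdot)\,d\xi+\text{a convex function}.
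\]
The integral does not depend on $u$. Its second divided differences are positive for $t>2$, and by \eqref{leibniz} also for $t=2$ if $x,x'\in(y_1,y_3)$. By \eqref{limtouch}, the histories starting in this interval are ordered or reversely ordered by date $1$. Now apply Lemma~\ref{count}.
\end{proof}

\subsection{Optimizers with many branches}
Let $k\ge3$, and let $h(x,y)$ be smooth near points $(\bar x,\bar y_l)$ with $\bar y_1<\dots<\bar y_k$. We say that $h$ has a \emph{crossing} at these points if some affine function $\ell$ satisfies
\[
h_x(\bar x,\bar y_l)=\ell(\bar y_l),\qquad h_{xy}(\bar x,\bar y_l)\ne\ell',\qquad l=1,\dots,k .
\]
The crossing is \emph{centred} if $\bar y_1\le\bar x\le\bar y_k$. Adding a suitable small constant to $\ell$ makes both inequalities strict, and we always do so. A centred crossing then persists under $C^2$-small perturbations of $h$.

We will use the following \emph{slope test}. Let $s$ be the slope function of $h_x(\bar x,\cdot)$ at a point $\eta$. If $s$ takes the same value, different from $s(\eta)$, at two points where $s'\neq0$, then these two points and $\eta$ form a crossing. It is centred if $\eta=\bar x$. The test applies whenever $s$ is a polynomial which is not monotone on the interval considered.

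\begin{lem}\label{curves}
Let $h$ have a crossing, let $M$ be large, and put $\Lambda(x,y)=(x-\bar x)\ell(y)-\frac M2(x-\bar x)^2$. For every sufficiently short compact interval $X$ around $\bar x$, there are diffeomorphisms $y_l:X\to Y_l$ onto disjoint intervals, and a smooth function $u$ on $Y=\bigcup Y_l$, such that
\begin{equation}\label{sub}
h(x,y)\ge\Lambda(x,y)+u(y)\ \text{ on }X\times Y,\quad\text{with equality exactly on the graphs of the }y_l .
\end{equation}
We have $y_l(\bar x)=\bar y_l$ and $y_l'(\bar x)=-(M+h_{xx})/(h_{xy}-\ell')$. If the crossing is centred, there are marginals with smooth densities on $X$ and $Y$ whose unique optimizer moves from $x$ to exactly the $k$ points $y_l(x)$.
\end{lem}
\begin{proof}
Define $y_l$ by $\partial_x(h-\Lambda)(x,y_l(x))=0$, using the implicit function theorem. For large $M$, the function $h-\Lambda$ is strictly convex in $x$ and $y_l'\ne0$. Thus $u(y)=\min_{x\in X}(h-\Lambda)(x,y)$ satisfies \eqref{sub}.

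In the centred case, give $S_1$ a smooth density supported inside $X$, and move to the points $y_l(S_1)$ with smooth positive martingale weights. The expectation of $\Lambda+u$ depends only on the marginals. Hence this law is optimal, and every optimizer lives on the graphs. There $S_1$ is a function of $S_2$, which gives uniqueness.
\end{proof}

Next we carry out one step of the recursion with a potential which is almost concentrated on a finite set. Write a smooth cost as $c(p,z)$, where $p\in\R^{n-1}$. Let $Z$ be a finite set and $v:Z\to\R$. Call $p$ \emph{regular}, with pair $a,b\in Z$, if $a<p_{n-1}<b$ and the affine function $L_p$ which interpolates $c(p,\cdot)-v$ at $a,b$ lies strictly below it on the rest of $Z$. This is an open condition. Put
\[
h(p)=L_p(p_{n-1}),\qquad D=\frac{c(p,b)-c(p,a)}{b-a},\qquad N_e(p)=L_p'-c_z(p,e)\quad(e=a,b),
\]
and let $\lambda_a,\lambda_b$ be the probabilities on $a,b$ with mean $p_{n-1}$. Subscripts of $D$ denote derivatives. Differentiation gives, with constants independent of $p$,
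\begin{equation}\label{D}
N_b=-(b-a)D_b+\text{const},\qquad N_a=(b-a)D_a+\text{const},\qquad 2D_b+(b-a)D_{bb}=c_{zz}(p,b).
\end{equation}

\begin{lem}\label{add}
Let $\Omega$ be a finite disjoint union of compact boxes of regular points. For small $\eps=(\eps_e)_{e\in Z}$ there are functions $h^\eps,z_a,z_b$ on each box with the following properties.
\begin{itemize}
\item[(a)] They are smooth in $(p,Z,\eps)$, and analytic if $c$ is. They depend continuously on $c$ in $C^\infty$. At $\eps=0$,
\[
h^\eps=h,\qquad z_e=e,\qquad\partial_{\eps_e}z_e=N_e,\qquad\partial_{\eps_e}h^\eps=-\tfrac12\lambda_eN_e^2 .
\]
\item[(b)] Let all $\eps_e>0$. Let $\Q'$ be an optimizer for $h^\eps$ such that the product of the supports of its marginals lies in $\Omega$. Extend $\Q'$ by the martingale step to $z_a(p),z_b(p)$. For the resulting marginals, the optimizers for $c$ are exactly the optimizers for $h^\eps$, extended in this way.
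\end{itemize}
The required smallness of $\eps$ is locally uniform in $(c,Z)$.
\end{lem}
\begin{proof}
Consider the following equations for $z_a,z_b$ and an affine function $L$:
\[
z_e=e+\eps_e\big(L'-c_z(p,z_e)\big),\qquad L(z_e)=c(p,z_e)-v(e)+\frac{\eps_e}2\big(L'-c_z(p,z_e)\big)^2,\qquad e=a,b .
\]
At $\eps=0$ they have the nondegenerate solution $(a,b,L_p)$. The implicit function theorem gives (a), with $h^\eps(p)=L(p_{n-1})$.

For (b), put $u(z)=v(e)-(z-e)^2/(2\eps_e)$ on a fixed short compact interval around each $e\in Z$. For small $\eps$, the function $c(p,\cdot)-u$ is strictly convex on each interval. The equations say that $L$ is tangent to it at $z_a$ and $z_b$. On the other intervals it lies strictly above $L$, by regularity. So every martingale with the given marginals satisfies $\E[c]\ge\E[h^\eps]+\int u\,d\mu_n$, with equality exactly when $S_n\in\{z_a,z_b\}$ a.s.
\end{proof}

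Now let $n=3$ and $p=(x,y)$. For fixed $x$ and $a$, put
\[
\Phi(y,b)=c_x(x,y,a)+(y-a)D_x(x,y,a,b).
\]
Then $h_x(x,y)=\Phi(y,b)$ at regular points with pair $a,b$, and $\Phi_b=(y-a)D_{xb}$. The next lemma chooses $(Z,v)$ so that $h_x(x,\cdot)$ meets a given line many times.

\begin{lem}\label{stairs}
Let $a<\eta<\bar b$, let $\ell$ be affine with $\ell(\eta)=\Phi(\eta,\bar b)$, and let $\kappa$ be the value of $D_{xb}\,(\Phi_y-\ell')$ at $(\eta,\bar b)$. Assume that $\kappa D_{yb}>0$ at all $(y,b)$ near $(\eta,\bar b)$ with $y>\eta$. Then for every $k$ there are $\eta=y_1<\dots<y_k$ and $b_1,\dots,b_k$, arbitrarily close to $\eta$ and $\bar b$, and a function $v$ on $Z=\{a,b_1,\dots,b_k\}$, such that $(x,y_l)$ is regular with pair $a,b_l$ and
\[
h_x(x,y_l)=\ell(y_l),\qquad h_{xy}(x,y_l)\neq\ell' .
\]
\end{lem}
\begin{proof}
Solve $\Phi(y,\beta(y))=\ell(y)$ with $\beta(\eta)=\bar b$. Then $\beta'=-(\Phi_y-\ell')/\Phi_b$ has the sign of $-\kappa$. Choose the $y_l$ close to $\eta$ and put $b_l=\beta(y_l)$. Suppressing $x$ and $a$, define $w$ by $w'(\beta(y))=D_b(y,\beta(y))$. For $\zeta\ge\eta$ close to $\eta$,
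\[
\frac d{d\zeta}\Big(D(y_l,\beta(\zeta))-w(\beta(\zeta))\Big)=\beta'(\zeta)\int_\zeta^{y_l}D_{yb}(y,\beta(\zeta))\,dy
\]
has the sign of $\zeta-y_l$. Hence $j\mapsto D(y_l,b_j)-w(b_j)$ has a strict minimum at $j=l$. With $v(a)=0$ and $v(b_j)=(b_j-a)w(b_j)$, this quantity is the slope of $c(x,y_l,\cdot)-v$ between $a$ and $b_j$. This proves regularity. The remaining assertions follow from the definition of $\beta$ and from $\kappa\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{generic}]
Taking $\mu_3=\dots=\mu_n$ forces $S_3=\dots=S_n$, so assume $n=3$. Let $x=\eta=\xi$, and take $a<\xi<\bar b$ close to $\xi$. Then $D_{xb}$ is close to $\frac12c_{xzz}$, while $D_{ya}$ and $D_{yb}$ are close to $\frac12c_{yzz}$. So none of them vanishes. For a suitable slope $\ell'$, Lemma~\ref{stairs} gives a centred crossing of $h$ at $k$ regular points.

Take all $\eps_e$ equal, positive and small. The crossing persists for $h^\eps$, and $\partial_yz_e\ne0$ by \eqref{D}. Apply Lemma~\ref{curves} to $h^\eps$, with $M$ so large and $X$ so short that all the maps $x\mapsto z_e(x,y_l(x))$ are diffeomorphisms. The extension from Lemma~\ref{add}(b) is the unique optimizer for its marginals, and these have smooth densities.
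\end{proof}

\subsection{Analytic costs}
To repeat the step of Lemma~\ref{add}, we must keep all later marginals absolutely continuous. We build this into a definition. Let $\mathcal A_n(K)$ be the space of functions which are real-analytic near $K^n$, with the topology of $C^\infty(K^n)$. Let $\mathcal B_n(K)$ be the \emph{interior} of the set of $c\in\mathcal A_n(K)$ with the following property:
\begin{quote}
For every finite family $\mathcal F\subset\mathcal A_n(K)$ of nonconstant functions, there are marginals on $K$ for which no optimizer is binomial, and for which some optimizer gives every $F(S)$, $F\in\mathcal F$, an absolutely continuous law.
\end{quote}
This set is invariant under positive scaling and under addition of trivial polynomials. If $\mathcal F$ consists of the coordinates, the marginals are absolutely continuous. Below, $Z$ and all crossings lie in the interior.

\begin{lem}\label{B}
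A function $c\in\mathcal A_n(K)$ belongs to $\mathcal B_n(K)$ in each of the following cases.
\begin{itemize}
\item[(a)] $n=2$ and $c$ has a centred crossing.
\item[(b)] $n=3$, $c_{xzz}\not\equiv0$, and for some $(Z,v)$ the function $h$ has a centred crossing at regular points.
\item[(c)] $Z=\{a,b\}$, $v=0$, $K'\subset(a,b)$ is a compact interval, and $h^\eps\in\mathcal B_{n-1}(K')$ for some $\eps\ge0$ which is small as in Lemma~\ref{add}.
\end{itemize}
\end{lem}
\begin{proof}
The hypotheses persist under small changes of $c$, $Z$ and $\eps$. So it suffices to verify the displayed property for $c$ itself. Recall that a nonconstant analytic function of one variable maps absolutely continuous laws to absolutely continuous laws.

(a) Use Lemma~\ref{curves}. If $F(x,y_l(x))$ is constant, then the lowest-order homogeneous part of $F-F(\bar x,\bar y_l)$ at $(\bar x,\bar y_l)$ vanishes in the direction $(1,y_l'(\bar x))$. This excludes only finitely many $M$. The argument only needs $F$ to be analytic and nonconstant near each $(\bar x,\bar y_l)$.

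(b), (c) Suppose first that $c_{zz}$ depends on $p$, as it does in (b). We claim that the parameters $(Z,\eps)$ for which $p\mapsto F(p,z_b(p))$ is constant on a given box form a nowhere dense set. This set is closed. If it had an interior point, then by analyticity it would contain all parameters under consideration. Taking $\eps=0$ and varying $b$ shows that $F=F(z)$. Differentiating in $\eps_b$ then shows that $F'(b)N_b$, and hence $N_b$, does not depend on $p$. By \eqref{D}, neither does $c_{zz}$, a contradiction. The same argument applies to $z_a$.

We may therefore perturb the parameters so that $\eps>0$ and all functions $F(p,z_e(p))$ are nonconstant on every box. Apply the construction in (a), or the hypothesis of (c), to $h^\eps$ and these functions. Then extend by Lemma~\ref{add}(b). A binomial optimizer for $c$ would project to a binomial optimizer for $h^\eps$, so there is none.

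It remains to treat (c) when $c=\alpha(p)+\beta(p)z+\phi(z)$. Then $c-h^\eps$ is trivial, so every martingale extension of an optimizer for $h^\eps$ is optimal. Apply the hypothesis to the following family. Include each $F\in\mathcal F$ which does not depend on $z$. For every other $F$, choose $z_F$ with $F_z(\cdot,z_F)\not\equiv0$, and include this function unless it is constant. For these $F$, the function $F(S_1,\dots,S_{n-1},\cdot)$ is then a.s.\ nonconstant. Now extend by an absolutely continuous martingale kernel on $K$.
\end{proof}

\begin{lem}\label{diag}
If $c\in\mathcal A_3(K)$ satisfies $c_{xzz}(x,x,z)\not\equiv0$ and $c_{yzz}\not\equiv0$, then $c\in\mathcal B_3(K)$.
\end{lem}
\begin{proof}
By \eqref{D}, we have $D_{xb}(x,x,a,b)\not\equiv0$ and $D_{yb}=(y-x)^jE$ for some $j\ge0$ and some analytic $E$ with $E(x,x,a,b)\not\equiv0$. Choose $a<x<\bar b$ such that neither $D_{xb}$ nor $E$ vanishes at $(x,x,a,\bar b)$. For $\eta=x$ and a suitable slope $\ell'$, Lemma~\ref{stairs} gives a centred crossing. Apply Lemma~\ref{B}(b).
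\end{proof}

\subsection{Necessity of condition (i)}
A \emph{merger} of $c$ is obtained by identifying the variables within blocks of consecutive dates; $c$ counts as a merger of itself. Equal consecutive marginals force a martingale to stay constant, so mergers of binomial costs are binomial. Call a polynomial \emph{tame} if none of its mergers lies in any $\mathcal B_m(K)$. If $c$ is not tame, there are absolutely continuous marginals without a binomial optimizer. It therefore suffices to prove that tame polynomials are cliquets. For $n=2$ there is nothing to prove.

\begin{lem}\label{base}
A tame polynomial $c(x,y,z)$ is a cliquet.
\end{lem}
\begin{proof}
If $c_{zz}$ depends on at most one of $x,y$, then integrating twice in $z$ shows that $c$ is a cliquet. Suppose that it depends on both. By Lemma~\ref{diag}, $c_x(x,x,\cdot)$ is affine for every $x$. Write $c=\sum_jq_j(x,y)z^j$, and let $d,d'\ge2$ be the degrees of $c_x,c_y$ in $z$. Fix any $x$ for which $P=\partial_xq_d(x,\cdot)$ and $\tilde P=\partial_yq_{d'}(x,\cdot)$ are nonzero polynomials.

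\emph{Step 1: $d$ is odd.} Let $s_0$ be the slope function at $x$ of $y\mapsto c_x(x,y,y)$. For $a<x<b$, let $s_{a,b}$ be that of $\Phi(\cdot,b)$. By tameness, the slope test and Lemma~\ref{B}(a),(b), the function $s_0$ is monotone on $\R$ and $s_{a,b}$ is monotone on $[a,b]$. Since $\Phi(x,b)=c_x(x,x,x)$, the two functions agree at $a$ and $b$. Choose $\sigma=\pm1$ such that $\sigma s_0$ is nondecreasing. Then
\begin{equation}\label{squeeze}
\sigma s_0(a)\le\sigma s_{a,b}(y)\le\sigma s_0(b),\qquad a<y<b .
\end{equation}
We have $\Phi=\sum_j\partial_xq_j\,\pi_j$, where $\pi_j$ is the affine interpolant of $z^j$ at $a,b$. For $j\ge2$,
\begin{equation}\label{pi}
\lim_{b\to\infty}b^{1-j}\pi_j(y)=y-a,\qquad\lim_{a\to-\infty}|a|^{1-j}\pi_j(y)=(-1)^j(b-y).
\end{equation}
The two inequalities in \eqref{squeeze} thus give $\sigma(y-x)P\ge0$ and $(-1)^d\sigma(y-x)P\le0$ on $\R$. Hence $d$ is odd. Moreover, $s_0$ is not constant, since otherwise both signs $\sigma$ would be allowed. So each $\sigma s_{a,b}$ is strictly increasing on $[a,b]$.

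\emph{Step 2: $d'$ is odd.} We claim that
\begin{equation}\label{sign}
\sigma(y-x)D_{xb}D_{yb}\le0\qquad\text{whenever }x,y\in(a,b).
\end{equation}
Suppose that this fails at $y=\eta$. We may assume $s_{a,b}'(\eta)\ne0$. Let $\ell$ interpolate $\Phi(\cdot,b)$ at $x$ and $\eta$. Then $\Phi_y(\eta,b)-\ell'=(\eta-x)s'_{a,b}(\eta)$, so Lemma~\ref{stairs} applies with $k=2$. After a small change of $v$, the point $(x,x)$ is regular too, with some pair $a,b_l$. There $h_x=\ell(x)$, and $h_{xy}=s_{a,b_l}(x)$ is close to $s_{a,b}(x)\neq s_{a,b}(\eta)=\ell'$. So $x,y_1,y_2$ form a centred crossing, contrary to tameness. This proves \eqref{sign}.

For $j\geq 2$, the coefficient of $q_j$ in $D_b$ is asymptotic to $(j-1)b^{j-2}$ as $b\to\infty$, and to $a^{j-2}$ as $a\to-\infty$. Thus \eqref{sign} yields
\begin{equation}\label{top}
\sigma(y-x)P\tilde P\le0\quad\text{and}\quad(-1)^{d+d'}\sigma(y-x)P\tilde P\le0\qquad\text{on }\R .
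\end{equation}
Hence $d'$ is odd.

\emph{Step 3.} The number $m=\max\{d,d'\}\ge3$ is odd, $q_m$ is nonconstant, and $q_j$ is constant for $j>m$. Suppose that $q_m(x,x)$ is nonconstant. Then, for some $x$, the $x$-derivative of the merger $c(x,x,z)$ has degree $m$ in $z$. Its slope function has positive even degree and is not monotone, contrary to tameness.

So $q_m=\text{const}+(y-x)^j\psi(x,y)$ with $j\ge1$ and $\psi(x,x)\not\equiv0$, and in particular $d=d'=m$. Choose $x$ with $\psi(x,x)\ne0$. Then $P\tilde P=\partial_xq_m\,\partial_yq_m<0$ for $y$ near $x$, on both sides of $x$. This contradicts \eqref{top}.
\end{proof}

For the induction we use the second derivatives
\[
\Gamma_t(x_1,\dots,x_t)=\frac{\partial^2}{\partial x_t^2}\,c^{[t]},\qquad\text{where }c^{[t]}=c(x_1,\dots,x_{t-1},x_t,\dots,x_t),\quad t\ge2 .
\]
Call a polynomial \emph{additive} if it is a sum of functions of one variable. We record three facts.
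\begin{itemize}
\item[(F1)] A cost is trivial if and only if each $\Gamma_t$ depends on $x_t$ only. Necessity is immediate. If $\Gamma_t=\phi''(x_t)$, then $c^{[t]}-c^{[t-1]}=\phi(x_t)-\phi(x_{t-1})+\Delta(x_1,\dots,x_{t-1})(x_t-x_{t-1})$, which gives sufficiency.
\item[(F2)] For a cliquet, $\Gamma_t$ depends on $(x_{r(t)},x_t)$ only. By (F1), a cliquet is therefore trivial if all its mergers to two dates are trivial.
\item[(F3)] A polynomial $q$ on $\R^N$ is additive if and only if $q$ and $x_Nq$ are both trivial. Necessity follows from $\phi(x_i)x_N\sim\phi(x_i)x_i$. Conversely, by (F1), the function $2\partial_tq^{[t]}=\partial_t^2(x_tq^{[t]})-x_t\partial_t^2q^{[t]}$ depends on $x_t$ only. So each $q^{[t]}-q^{[t-1]}$ is additive.
\end{itemize}

\begin{lem}
Every tame polynomial is a cliquet.
\end{lem}
\begin{proof}
By Lemma~\ref{base}, we may assume that $n\ge4$ and that the claim holds for fewer dates. In particular, all proper mergers of $c$ are cliquets. Write $c=\sum_jq_j(p)z^j$ and $y=p_{n-1}$. For $Z=\{a,b\}$ and $v=0$, the function $h$ is
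\[
h_{a,b}=\sum_jq_j(p)\pi_j(y).
\]
Its formation commutes with mergers of the first $n-1$ dates. By Lemma~\ref{B}(c),
\begin{equation}\label{pin}
\text{no merger of }h_{a,b}\text{ lies in a set }\mathcal B_m(K')\text{ with }K'\subset(a,b).
\end{equation}

\emph{Step 1: $q_j$ is additive for every $j\ge2$.} Otherwise, let $j\ge2$ be the largest index for which $q=q_j$ is not additive. By (F3), the higher terms of $h_{a,b}$ are trivial. We drop them, multiply by $b^{1-j}$ and let $b\to\infty$. The sets $\mathcal B_m(K')$ are open, so by \eqref{pi} and \eqref{pin} no merger of $(y-a)q$ lies in a set $\mathcal B_m(K')$ with $K'\subset(a,\infty)$. Dividing by $|a|$ and letting $a\to-\infty$ shows that $q$ is tame. Hence $q$ is a cliquet.

Each merger of $q$ to two dates depends on at most one variable, by (F2) applied to the corresponding merger of $c$ to three dates. So the two-date mergers of both $q$ and $yq$ are trivial. By (F2), $q$ is trivial. Then $(y-a)q\sim yq$ for every $a$, so $yq$ is tame as well. It is therefore a cliquet, and trivial by (F2). This contradicts (F3).

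We conclude that
\[
c\sim\hat c(p)+\sum_{i\in A}f_i(p_i,z),
\]
where $A\subset\{1,\dots,n-1\}$ and each $f_i$ is a nontrivial polynomial. We replace $c$ by the right-hand side.

\emph{Step 2: $|A|\le1$.} Suppose that $i=\min A<j=\max A$. Merge each of the blocks $\{1,\dots,i\}$, $\{i+1,\dots,j-1\}$ and $\{j,\dots,n-1\}$. By (F2) the result is not a cliquet, so this merger is not proper. Hence $n=4$, $i=1$ and $j=3$. Also $2\in A$, since otherwise merging the first two dates would not give a cliquet.

By \eqref{D}, for generic $a<b$ we have $N_b=\nu_1(p_1)+\nu_2(p_2)+\nu_3(p_3)$ with nonconstant polynomials $\nu_l$. By Lemma~\ref{add}(a),
\[
\partial_{\eps_b}\,\partial_l\partial_3^2h^\eps\big|_{\eps=0}=-\nu_l'(p_l)\,(\lambda_b\nu_3)''(p_3),\qquad l=1,2 .
\]
Since $\lambda_b\nu_3$ has degree at least two, neither function vanishes identically on $\{p_1=p_2\}$. So for $\eps_a=0$ and small $\eps_b>0$, Lemma~\ref{diag} gives $h^\eps\in\mathcal B_3(K')$ on a fixed $K'\subset(a,b)$. By Lemma~\ref{B}(c), $c$ is not tame, a contradiction.

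\emph{Step 3.} We have $h_{a,b}\sim\hat c$ for all $a<b$. By \eqref{pin}, $\hat c$ is tame and hence a cliquet. If $A\subset\{n-1\}$, take $r(n)=n-1$. If $A=\{i\}$ with $i<n-1$, then the merger $\hat c+f_i(p_i,p_{n-1})$ is a cliquet too. For at least one of these two cliquets, $\Gamma_{n-1}$ depends on $p_i$, and that one has $r(n-1)=i$ by (F2). In either case $\hat c$ has a representation with $r(n-1)=i$, and we take $r(n)=i$.
\end{proof}

\subsection{Necessity of condition (ii)}
Let $c=\sum_{t=2}^nf_t(x_{r(t)},x_t)$ be a cliquet which is binomial on $\R$.

\emph{Step 1: reduction to three dates.} Merging the first $n-1$ dates shows that $f_n$ is binomial, and hence nontrivial. Put $\hat c=c-f_n$. Given absolutely continuous marginals for $\hat c$, apply Lemma~\ref{add} with a generic pair $Z=\{a,b\}$ surrounding their supports and with small $\eps_a=\eps_b>0$. Then $h^\eps\sim\hat c$, and by \eqref{D} the points $z_a,z_b$ are nonconstant analytic functions of $x_{r(n)}$ alone. So every optimizer for $\hat c$ extends to an optimizer for $c$ with absolutely continuous marginals. Hence $\hat c$ is binomial.

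By repeating this and merging initial dates, we see that every $f_t$ is binomial, and so is $f_t(x,y)+f_{t+1}(x,z)$ whenever $r(t+1)=r(t)$. For all but finitely many $x$, the polynomial $\partial_xf_t(x,\cdot)$ is not affine. Its slope function at $x$ is then strictly monotone, by the slope test and Lemma~\ref{curves}.

It remains to prove the following. Let $f(x,y)+g(x,z)$ be one of these sums, let $\bar x$ be non-exceptional, and let $\sigma f_x(\bar x,\cdot)$ have a strictly increasing slope function at $\bar x$. Then $\sigma g_x(\bar x,\cdot)$ is convex. Strict convexity is automatic for a convex polynomial which is not affine.

\emph{Step 2: $g_x(\bar x,\cdot)$ is convex or concave.} Otherwise, the slope test at an inflection point gives a crossing of $g$ at three points. It is not centred, since $g$ is binomial. By symmetry, assume that it lies to the right of $\bar x$. Take $X,y_l,Y,\Lambda,u$ from Lemma~\ref{curves} for $g$, with $X$ to the left of $Y$. Choose compact intervals $V_-$ to the left of $X$ and $V_+$ strictly between $Y_1$ and $Y_3$. Choose absolutely continuous laws $\mu_1$ on $X$ and $\mu_2$ on $V_-\cup V_+$ with the same mean. They are in convex order. Let $(S_1,S_2)$ be optimal for
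\[
\tilde f(x,y)=f(x,y)+g(x,y)\mathbf 1_{V_-}(y)+\Lambda(x,y)\mathbf 1_{V_+}(y).
\]
On $\{S_2\in V_-\}$ put $S_3=S_2$. On $\{S_2\in V_+\}$ move to the three points $y_l(S_1)$ with positive martingale weights. The law $\mu_3$ of $S_3$ is absolutely continuous.

The convex function $((\bar x-\cdot)^+)^2$ has the same integral under $\mu_2$ and $\mu_3$, and it is strictly convex near $V_-$. So every martingale with these marginals satisfies $S_3=S_2$ on $\{S_2\in V_-\}$, and hence $S_3\in Y$ on $\{S_2\in V_+\}$. By \eqref{sub}, its cost is at least $\E[\tilde f(S_1,S_2)]+\int_Yu\,d\mu_3$. Our martingale minimizes this bound and attains it. It is thus an optimizer which is not binomial, a contradiction.

\emph{Step 3: the signs agree.} Suppose that $\sigma g_x(\bar x,\cdot)$ is strictly concave. Take $Z=\{\bar x-1,\eta,\bar x+1\}$ with $\eta>\bar x$ close to $\bar x$. Let $v(\eta)$ be large and $v(\bar x\pm1)=0$. Then all points $(\bar x,y)$ with $|y-\bar x|<1$ and $y\ne\eta$ are regular. On them, $h_x(\bar x,\cdot)$ is the sum of $f_x(\bar x,\cdot)$ and the piecewise affine interpolant of $g_x(\bar x,\cdot)$ on $Z$. If $s$ and $s_f$ denote the slope functions of $h_x(\bar x,\cdot)$ and $f_x(\bar x,\cdot)$ at $\bar x$, then
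\[
\sigma s(y)=\sigma s_f(y)+\text{const}-\kappa\,\frac{(y-\eta)^+}{y-\bar x},
\]
where $\kappa>0$ stays bounded away from zero as $\eta\downarrow\bar x$. This function increases strictly up to $\eta$. Its right derivative at $\eta$ is $\sigma s_f'(\eta)-\kappa/(\eta-\bar x)$, which is negative for $\eta$ close to $\bar x$. So $\sigma s$ has a strict local maximum at $\eta$, and the slope test gives a centred crossing at regular points. By Lemma~\ref{B}(b), $f+g$ is not binomial. This contradiction completes the proof of Proposition~\ref{poly}.\qed

\begin{thebibliography}{10}
\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere and F.~Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.} 17, 2013.
\bibitem{BHT} M.~Beiglb\"ock, P.~Henry-Labord\`ere and N.~Touzi. Monotone martingale transport plans and Skorokhod embedding. \emph{Stochastic Process. Appl.} 127, 2017.
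\bibitem{BHN} M.~Beiglb\"ock, D.~Hobson and D.~Norgilas. The potential of the shadow measure. \emph{Electron. Commun. Probab.} 27, 2022.
\bibitem{BJ} M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44, 2016.
\bibitem{C} G.~Carlier. On a class of multidimensional optimal transportation problems. \emph{J. Convex Anal.} 10, 2003.
\bibitem{HT} P.~Henry-Labord\`ere and N.~Touzi. An explicit martingale version of the one-dimensional Brenier theorem. \emph{Finance Stoch.} 20, 2016.
\bibitem{HK} D.~Hobson and M.~Klimmek. Robust price bounds for the forward starting straddle. \emph{Finance Stoch.} 19, 2015.
\bibitem{NST} M.~Nutz, F.~Stebegg and X.~Tan. Multiperiod martingale transport. \emph{Stochastic Process. Appl.} 130, 2020.
\bibitem{PH} B.~Pass and J.~Hiew. Remarks on multi-period martingale optimal transport. arXiv:2506.05505, 2025.
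\bibitem{S} J.~Sester. A multi-marginal c-convex duality theorem for martingale optimal transport. arXiv:2305.03344, 2023.
\end{thebibliography}
\end{document}
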